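# DIMENSION-FREE LOCAL CONVERGENCE OF THE SEMISMOOTH JOSEPHY–NEWTON METHOD FOR SAMPLED MONOTONE GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The local theory of the semismooth Josephy–Newton method provides a neighborhood of fast convergence, but no lower bound on its size. We determine when its radius is independent of the size of the problem, for base mappings that consist of a smooth strongly monotone part and an average of $m$ independent monotone piecewise affine ridge terms in $O(m)$ variables. The field multifunction is an arbitrary maximal monotone operator. The ridge directions are subgaussian, the offsets have bounded densities, and the right-hand side carries a Gaussian perturbation of the order of the sampling error.

Suppose that the scalar nonlinearities have at most $p$ kinks, with bounded slopes and bounded values at the kinks, and that no secant slope exceeds the sum of the slopes at its endpoints. Then, with high probability, the method converges from every point of a ball of fixed radius, with R-order at least $(4/3)^{1/p}$ uniformly in the size of the problem. Every nonlinearity violating the secant condition has Gaussian instances whose convergence radius is $O(m^{-1/2})$. A simple change in the linearization rule makes the condition unnecessary. For quadratic penalties no perturbation is needed, the active terms are identified within $\log_{4/3}\ln m+O(1)$ iterations, and the constant $4/3$ is optimal.

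**Key words:** generalized equation, semismoothness, Josephy–Newton method, SQP, sample average, radius of convergence.

**AMS subject classifications.** 90C33, 90C55, 90C15, 65K15.

## 1 Introduction

The subject of this paper is the generalized equation (GE)

$$\Phi(u)+N(u)\ni r,\qquad \Phi(u)=\Phi_0(u)+\frac1m\sum_{i=1}^m\varphi_i(\langle a_i,u\rangle-b_i)\,a_i. \tag{1.1}$$

Here $u,r,a_i\in\mathbb R^n$, the mapping $\Phi_0$ is smooth and strongly monotone, $N$ is maximal monotone, and each $\varphi_i:\mathbb R\to\mathbb R$ is continuous, nondecreasing and piecewise affine. The triples $(a_i,b_i,\varphi_i)$ are independent samples. The main example is the optimality condition of the problem

$$\begin{array}{ll}\text{minimize}& f(u)-\langle r,u\rangle+\dfrac1m\displaystyle\sum_{i=1}^mF_i(\langle a_i,u\rangle-b_i)\\ \text{subject to}& u\in Q,\end{array} \tag{1.2}$$

where $Q$ is closed and convex, $\Phi_0=f'$, $\varphi_i=F_i'$, and $N$ is the normal cone mapping of $Q$. Quadratic penalization of inequality constraints gives $\varphi_i(s)=c\max\{0,s\}$. Huber estimation and separable extended linear-quadratic models [14] give functions with several kinks.

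The semismooth Josephy–Newton method linearizes $\Phi$ and keeps $N$. Given $u^k$, it computes the solution $u^{k+1}$ of

$$\Phi_0(u^k)+\Phi_0'(u^k)(u-u^k)+\frac1m\sum_{i=1}^m\ell_i^k(\langle a_i,u\rangle-b_i)\,a_i+N(u)\ni r, \tag{1.3}$$

where

$$\ell_i^k(s)=\varphi_i(s_i^k)+d_i^k(s-s_i^k),\qquad s_i^k=\langle a_i,u^k\rangle-b_i,\qquad d_i^k\in\partial\varphi_i(s_i^k). \tag{1.4}$$

Here $\partial$ is Clarke's generalized derivative. We call (1.3), (1.4) the *basic method*. It covers every choice of a matrix in $\partial\Phi(u^k)$.

Izmailov, Kurennoy and Solodov [9, Theorem 3.2] proved local superlinear convergence of the semismooth Josephy–Newton method at regular solutions, joining the theories of Josephy [10] and of Kummer, Qi and Sun [12, 13]. Stochastic programs and penalty subproblems are among their motivations. In such problems the number of kinks is large, and it matters how the convergence neighborhood depends on this number.

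The argument in [9] works in a neighborhood where the linearization error is small relative to the distance to the solution. Suppose that $n$ is proportional to $m$ and $\|a_i\|$ is of order $\sqrt n$. Then crossing a single kink changes $\Phi'$ by a matrix whose norm is of order one, and a displacement of order $n^{-1/2}$ is enough to cross a typical kink. Thus that argument does not give a neighborhood of fixed size.

We show that the existence of such a neighborhood is decided by the scalar inequality

$$\frac{\varphi(t)-\varphi(s)}{t-s}\le\varphi'(s)+\varphi'(t)\quad\text{for all points of differentiability } s<t. \tag{1.5}$$

We call it the *secant condition*. Under the sampling assumptions (A1)–(A3) of Section 2, the following statements hold with high probability.

- If the $\varphi_i$ satisfy (1.5), the basic method converges superlinearly from every point of a ball around the solution. The radius and the rate do not depend on $m$, $n$ or $N$ (Theorem 3.1).
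- If $\varphi$ violates (1.5), the radius is $O(m^{-1/2})$ for suitable unconstrained problems with Gaussian directions (Theorem 4.2).
- If each term may move only to an adjacent affine piece in one iteration, the first conclusion holds without (1.5) (Theorem 3.1).
- For terms with one kink, the best order that is uniform over problem sizes and starting points is $4/3$ (Theorems 3.1 and 4.3).

Except for terms that have a single kink and vanish there, (A3) requires a Gaussian right-hand side with coordinates of order $m^{-1/2}$.

The closest earlier results are of two kinds. Hintermüller and Ulbrich [8] proved mesh independence of semismooth Newton methods for control problems, using a smoothing property of the underlying operator and a bound on the measure of the nearly degenerate set. We also use a bound of the latter type, but assume no smoothing property. Ghosh and Ramchandran [7] and Chandrasekher, Pananjady and Thrampoulidis [2] obtained the order $3/2$ for alternating minimization in certain nonconvex regression models. Their data are Gaussian and are drawn afresh at each iteration. Here the data are fixed, need not be Gaussian, and may be used in choosing the starting point. Iteration counts that hardly grow with dimension are reported for related active-set methods, for example in [16], although such methods can cycle [1].

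The main tool is Proposition 2.2. It says that sparse perturbations act on (1.1) almost as they would on separate scalar monotone equations. Its proof combines monotonicity with two ideas from elsewhere: removing samples to create independence, as in [6], and absorbing the contribution of a sample into a random linear term, as in [3].

Section 2 contains the assumptions and the probabilistic estimates. Convergence is proved in Section 3. Section 4 treats optimization and gives the two lower bounds, and Section 5 lists some limitations. A scalar lemma and two facts about Gaussian distributions are placed in the appendix.

We write $\|\cdot\|$ for Euclidean and operator norms. On $\mathbb R^m$ we also use $\langle y,z\rangle_m=\langle y,z\rangle/m$ and the associated norm $\|\cdot\|_m$. For $T\subset\{1,\dots,m\}$, we identify $\mathbb R^T$ with the vectors supported on $T$, and $z_T$ is the restriction of $z$ to $T$. Set

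$$Gu=(\langle a_i,u\rangle)_{i=1}^m,\qquad G^*y=\frac1m\sum_{i=1}^my_ia_i.$$

A *piece* of $\varphi_i$ is a maximal closed interval on which it is affine, and a *kink* is a common endpoint of two pieces.

## 2 Stability under sparse perturbations

Our assumptions are as follows.

**(A1)** $\Phi_0$ and $N$ are deterministic, and $N$ is maximal monotone. The mapping $\Phi_0$ is strongly monotone with modulus $\mu>0$, and its derivative is Lipschitz-continuous with constant $L\ge0$. Moreover, $n\le\alpha m$.

**(A2)** The triples $(a_i,b_i,\varphi_i)$ are independent. Each $\varphi_i$ has at most $p$ kinks, where $p\ge1$. Its slopes lie in $[0,c]$, and $|\varphi_i|\le c$ at its kinks. Given $(a_i,\varphi_i)$, the offset $b_i$ has a density bounded by $\beta$. Finally,

$$\mathbb E\exp(\langle a_i,v\rangle^2/K^2)\le2\quad\text{for all unit vectors }v.$$

**(A3)** The vector $r$ is independent of the samples and is Gaussian with mean zero and covariance $(\sigma^2/m)I$. Either $\sigma>0$, or else $\sigma=0$, $p=1$, and each $\varphi_i$ vanishes at its kink.

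The samples need not be identically distributed. The coordinates of $a_i$ need not be independent or centered. In Sections 2 and 3, constants depend only on $\mu,L,\alpha,p,c,\beta,K,\sigma$, and $C$ may change from line to line. We may assume that $m$ exceeds any given constant, since all assertions there are made with probability at least $1-C/m$.

Let $B$ be an index set, and let $v$ be a unit vector independent of the samples in $B$. Markov's inequality gives

$$\mathbb P\Big(\sum_{i\in B}\langle a_i,v\rangle^2>\lambda\Big)\le2^{|B|}e^{-\lambda/K^2}. \tag{2.1}$$

Apply this with $B=\{1,\dots,m\}$ to a $1/2$-net of the unit sphere having at most $5^n$ points. It follows that, for a constant $\Gamma$, with probability at least $1-e^{-m}$,

$$\|Gu\|_m\le\Gamma\|u\|,\qquad\|G^*y\|\le\Gamma\|y\|_m\qquad\forall\,u,\ y. \tag{2.2}$$

Put $\tau=\Gamma^2/\mu$.

For an index set $T$ and $\eta\in\mathbb R^T$, let $U_T(\eta)$ solve the GE in which the terms in $T$ are frozen at the values $\eta$:

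$$\Phi_0(u)+\frac1m\sum_{i\notin T}\varphi_i(\langle a_i,u\rangle-b_i)a_i+G^*\eta+N(u)\ni r. \tag{2.3}$$

The operators in (1.1), (1.3) and (2.3) are maximal monotone and strongly monotone with modulus $\mu$. Each of these GEs therefore has exactly one solution [15, Chapter 12]. For $v=U_T(\eta)-U_T(\eta')$, strong monotonicity gives $\mu\|v\|^2\le-\langle\eta-\eta',Gv\rangle_m$. Hence, under (2.2),

$$\langle\eta-\eta',Gv\rangle_m\le0,\qquad\|v\|\le\frac\Gamma\mu\|\eta-\eta'\|_m,\qquad\|Gv\|_m\le\tau\|\eta-\eta'\|_m. \tag{2.4}$$

Let $\bar u$ solve (1.1), and put $\bar s=G\bar u-b$ and $\bar y_i=\varphi_i(\bar s_i)$. Then $\bar u=U_T(\bar y_T)$ for every $T$. Let $q_i$ be the distance from $\bar s_i$ to the kinks of $\varphi_i$, with $q_i=\infty$ if there are none. Our first estimate says that few of these distances are small.

**Proposition 2.1** *Assume* (A1)–(A3). *With probability at least $1-C/m$, every nonempty index set $T$ satisfies*

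$$\|q_T\|_m\ge C^{-1}m^{-5/2},\qquad|T|\le Cm\|q_T\|_m^{2/3}+\ln m. \tag{2.5}$$

**Proof.** Fix $T$ with $|T|=t$. For each $i\in T$, fix a label in $\{1,\dots,p\}$, and let $\kappa_i$ be the kink of $\varphi_i$ with that label, when it exists. Put $\eta_i=\varphi_i(\kappa_i)$ and

$$h=(GU_T(\eta)-b)_T-\kappa.$$

The point $U_T(\eta)$ does not involve $b_T$. Given all the other data, $h$ therefore has a density bounded by $\beta^t$. A ball of radius $\lambda\sqrt t$ in $\mathbb R^t$ has volume at most $(5\lambda)^t$, so

$$\mathbb P(\|h\|\le\lambda\sqrt t)\le(5\beta\lambda)^t.$$

There are at most $(emp/t)^t$ choices of $T$ and the labels. Take $\lambda=(t/m)m^{-1/t}/(10ep\beta)$. The sum of the probabilities over all choices and all $t$ is at most $\sum_{t\ge1}2^{-t}/m=1/m$.

Outside this event, and under (2.2), choose $\kappa_i$ to be a kink nearest to $\bar s_i$. Then $\|\eta-\bar y_T\|_m\le c\|q_T\|_m$, and (2.4) gives $\|h\|_m\le(1+\tau c)\|q_T\|_m$. Consequently,

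$$\|q_T\|_m\ge C^{-1}(t/m)^{3/2}m^{-1/t}.$$

Applied to singletons, this proves the first assertion. The second follows because $m^{-1/t}\ge e^{-1}$ for $t\ge\ln m$. ■

The first and last inequalities in (2.4) concern all the frozen terms together. The next result shows that they remain nearly valid on every subset of these terms.

**Proposition 2.2** *Assume* (A1)–(A3). *With probability at least $1-C/m$, the following holds simultaneously for all integers $t\in[\ln m,m/2]$ and all $B\subset T$ with $|T|\le t$.*

*Put $\theta=t/m$. Let $\eta,\bar\eta\in\mathbb R^T$ satisfy $\|\eta\|_m,\|\bar\eta\|_m\le(c+1)\sqrt\theta$, with $\bar\eta=0$ if $\sigma=0$. Set*

$$\zeta=\eta-\bar\eta,\qquad z=G(U_T(\eta)-U_T(\bar\eta)),\qquad\varepsilon=C\big(\sqrt{\theta\ln(1/\theta)}\,\|\zeta\|_m+\theta^4\big).$$

*Then*

$$\langle\zeta_B,z_B\rangle_m\le\varepsilon\|\zeta_B\|_m,\qquad\|z_B\|_m\le\tau\|\zeta_B\|_m+\varepsilon. \tag{2.6}$$

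**Proof.** Let $\eta'$ agree with $\bar\eta$ on $B$ and with $\eta$ on $T\setminus B$. Since $\eta-\eta'=\zeta_B$, by (2.4) it suffices to prove

$$\big\|\big(G(U_T(\eta')-U_T(\bar\eta))\big)_B\big\|_m\le\varepsilon. \tag{2.7}$$

First fix $t,T,B$ and a deterministic pair $\eta',\bar\eta$ with $\eta'_B=\bar\eta_B$, both of norm $\|\cdot\|_m$ at most $2(c+1)\sqrt\theta$. If $\sigma=0$, take $\bar\eta=0$.

For $\tilde r\in\mathbb R^n$, consider the two GEs (2.3) for $\eta'$ and $\bar\eta$, with the terms in $B$ deleted and $r$ replaced by $\tilde r$. Let $V(\tilde r)$ be the difference of their solutions. The mapping $V$ does not involve the samples in $B$, and

$$U_T(\eta')-U_T(\bar\eta)=V(r-g),\qquad g=G^*\bar\eta_B.$$

For a constant $M$ to be chosen, define

$$\mathcal A=\big\{\tilde r\ \big|\ \|(GV(\tilde r))_B\|_m^2>M\theta\ln(1/\theta)\|V(\tilde r)\|^2\big\}.$$

This set depends on the samples, but not on $r$. Since $V(r)$ is independent of the samples in $B$, (2.1) gives

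$$\mathbb P(r\in\mathcal A)\le2^t\theta^{Mt/K^2}.$$

If $\sigma=0$, then $g=0$. If $\sigma>0$, then (2.2) implies $m\|g\|^2/\sigma^2\le Ct$. In that case we apply Lemma A.2(a) conditionally on the samples, and then Jensen's inequality. In both cases,

$$\mathbb P\big(r-g\in\mathcal A\text{ and (2.2) holds}\big)\le e^{Ct}\big(2^t\theta^{Mt/K^2}\big)^{1/2}. \tag{2.8}$$

Now restrict the coordinates of $\eta'$ and $\bar\eta$ to integer multiples of $\theta^4$. Comparison of volumes shows that there are at most $(C/\theta^4)^{2t}$ such pairs. There are at most $(2e/\theta)^t$ pairs $(T,B)$. As $\theta\le1/2$, we can choose $M$ so that the sum of (2.8) over all these choices is at most $e^{-2t}$. The sum over $t\ge\ln m$ is then at most $2/m^2$.

Given an arbitrary pair $\eta',\bar\eta$, round its coordinates toward zero to this grid. Rounding preserves the norm bounds, the equality on $B$, and the condition $\bar\eta=0$. It changes each vector by at most $\theta^4$ in $\|\cdot\|_m$. The estimate for the rounded pair and (2.4) give (2.7). ■

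## 3 Semismooth Josephy–Newton method

Condition (1.5) holds for convex and for concave $\varphi$, and hence whenever there is just one kink. It also holds if the slopes first decrease and then increase, as for soft thresholding, or if the largest slope is at most twice the smallest. It fails for the derivative $\max\{-1,\min\{s,1\}\}$ of the Huber function. To cover such functions, we consider the following variant along with the basic method.

**Algorithm 3.1** Choose $u^0$ and, for each $i$, a piece $I_i^0$ of $\varphi_i$ containing $s_i^0$. Set $k=0$.

1. Let $\ell_i^k$ be the affine function that agrees with $\varphi_i$ on $I_i^k$. Compute $u^{k+1}$ from (1.3), and put $s^{k+1}=Gu^{k+1}-b$.
2. For each $i$, set $I_i^{k+1}=I_i^k$ if $s_i^{k+1}\in I_i^k$. Otherwise let $I_i^{k+1}$ be the piece adjacent to $I_i^k$ in the direction of $s_i^{k+1}$.
3. Increase $k$ by one and return to step 1.

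Moving between adjacent pieces is an old idea [11]. Here all terms move at once, and the step in $u$ is never shortened.

For the rest of this section we work on the event where (2.2) and the conclusions of Propositions 2.1 and 2.2 hold. All further arguments are deterministic. By (2.5), each $\bar s_i$ lies in the interior of a piece $\bar I_i$.

For either method, let $d_i^k\in[0,c]$ be the slope of $\ell_i^k$, and set

$$e_k=\|u^k-\bar u\|,\quad y_i^{k+1}=\ell_i^k(s_i^{k+1}),\quad\Delta s^k=s^k-\bar s,\quad\Delta y^k=y^k-\bar y,\quad w_i^k=\ell_i^k(\bar s_i)-\bar y_i.$$

Thus

$$\Delta y_i^{k+1}=d_i^k\Delta s_i^{k+1}+w_i^k. \tag{3.1}$$

We measure the error in the choice of pieces by a vector $x^k\ge0$. For the basic method, put $x_i^k=0$ if $s_i^k\in\operatorname{int}\bar I_i$, and $x_i^k=|\Delta s_i^k|$ otherwise. For Algorithm 3.1, put $x_i^k=\operatorname{dist}(\bar s_i,I_i^k)$. Let $S_k$ be the support of $x^k$. The definitions give

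$$q_i\le x_i^k\ \ (i\in S_k),\qquad|w_i^k|\le cx_i^k,\qquad x_i^{k+1}\le x_i^k+|\Delta s_i^{k+1}|, \tag{3.2}$$

$$y_i^{k+1}=\varphi_i(s_i^{k+1})\qquad(i\notin S_k\cup S_{k+1}). \tag{3.3}$$

For the middle inequality in (3.2), note that $\ell_i^k-\varphi_i$ is Lipschitz-continuous with constant $c$ and vanishes at a point at distance $x_i^k$ from $\bar s_i$.

Substituting $\bar u$ into (1.3) and using strong monotonicity, we obtain

$$\mu e_{k+1}\le c\Gamma\|x^k\|_m+\frac L2e_k^2. \tag{3.4}$$

The quantity that we shall contract is

$$\rho_k=\|x^k\|_m+e_k^{3/2}.$$

By (3.2) and (3.4), if $\rho_k\le1$ then

$$e_{k+1}\le C\rho_k,\qquad\rho_{k+1}\le C\rho_k. \tag{3.5}$$

**Proposition 3.1** *Assume* (A1)–(A3). *There is a constant $\delta_1>0$ for which the following holds on the event specified above, for all sufficiently large $m$. Let the iterates be generated by Algorithm 3.1, or by the basic method with all $\varphi_i$ satisfying* (1.5). *If $\rho=\rho_k\le\delta_1$, then*

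$$\rho_{k+p}\le\begin{cases}C\rho^{4/3}\ln(1/\rho)&\text{if }\rho\ge m^{-1},\\ m^{-1/4}\rho&\text{if }m^{-3}\le\rho<m^{-1},\\ \rho^{4/3}&\text{if }\rho<m^{-3}.\end{cases} \tag{3.6}$$

*In the last case, $S_j=\emptyset$ for all $j\ge k$.*

**Proof.** Suppose first that $\rho<m^{-3}$. By (2.5), (3.2) and (3.5), both $S_k$ and $S_{k+1}$ are empty. Then (3.4) gives $\rho_{k+1}\le C\rho^2\le\rho^{4/3}$. The assertions for this case follow by induction.

Now let $\rho\ge m^{-3}$, and put $T=S_k\cup\dots\cup S_{k+p}$. Relations (3.1), (3.2) and (3.5) give

$$\|q_T\|_m\le C\rho,\qquad e_j+\|\Delta y^j\|_m\le C\rho\quad(k<j\le k+p). \tag{3.7}$$

By (2.5), for a suitable constant $C_1\ge1$,

$$|T|\le t:=\lceil C_1(m\rho^{2/3}+\ln m)\rceil.$$

For small $\delta_1$ and large $m$ we have $t\le m/2$. The number $\theta=t/m$ satisfies

$$\rho^{1/3}\le\sqrt\theta,\qquad\theta^{7/2}\le C(\rho^{7/3}+m^{-3})\le C\rho. \tag{3.8}$$

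Since $|\bar y_i|\le c+cq_i$, (3.7) and (3.8) show that $\bar y_T$ and $y_T^j$, $k<j\le k+p$, have norm $\|\cdot\|_m$ at most $(c+1)\sqrt\theta$ when $\delta_1$ is small.

By (3.3), each such $u^j$ solves (2.3) with $\eta=y_T^j$, up to a perturbation of the right-hand side of norm at most $(L/2)(e_{j-1}+e_j)^2$. Since $e_k^2\le\rho^{4/3}$, it follows that

$$\|u^j-U_T(y_T^j)\|\le C\rho^{4/3}. \tag{3.9}$$

We claim that

$$\|x^{k+p}\|_m\le C\sqrt\theta\,\ln(1/\theta)\,\rho. \tag{3.10}$$

In proving this we write $\varepsilon=C\sqrt{\theta\ln(1/\theta)}\,\rho$, with $C$ large enough. By (3.8), this absorbs both the term $\theta^4$ in Proposition 2.2 and the error in (3.9).

*The case $\sigma>0$.* Fix $j\in\{k+1,\dots,k+p\}$, and apply Proposition 2.2 with $\eta=y_T^j$ and $\bar\eta=\bar y_T$. For all $B\subset T$,

$$\langle\Delta y_B^j,\Delta s_B^j\rangle_m\le\varepsilon\|\Delta y_B^j\|_m,\qquad\|\Delta s_B^j\|_m\le\tau\|\Delta y_B^j\|_m+\varepsilon. \tag{3.11}$$

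Define the exceptional set

$$X_j=\{i\in T\mid\Delta s_i^j\Delta y_i^j\ge0\ \text{ or }\ 2\tau|\Delta y_i^j|\le|\Delta s_i^j|\}.$$

We estimate $\Delta s^j$ on $X_j$ by splitting this set into parts. On the part $B$ where $2\tau|\Delta y_i^j|\le|\Delta s_i^j|$, the second inequality in (3.11) gives $\|\Delta s_B^j\|_m\le2\varepsilon$.

Next, for $l=1,\dots,\lceil\log_2(1/\theta)\rceil$, put $\lambda=2^{l-1}/(2\tau)$. Let $B$ be the part of $X_j$ where $\lambda|\Delta s_i^j|<|\Delta y_i^j|\le2\lambda|\Delta s_i^j|$. The products $\Delta s_i^j\Delta y_i^j$ are nonnegative there. The first inequality in (3.11) gives

$$\lambda\|\Delta s_B^j\|_m^2\le2\lambda\varepsilon\|\Delta s_B^j\|_m,$$

so again $\|\Delta s_B^j\|_m\le2\varepsilon$. On the remainder of $X_j$ we have $|\Delta s_i^j|\le2\tau\theta|\Delta y_i^j|$. Summing squares and using (3.7), we obtain

$$\|\Delta s^j_{X_j}\|_m\le C\sqrt\theta\,\ln(1/\theta)\,\rho. \tag{3.12}$$

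If $i\in T\setminus X_j$, then $\Delta s_i^j$ and $\Delta y_i^j$ have opposite signs. Hence (3.1) gives $|\Delta y_i^j|\le|w_i^{j-1}|$, and so $|\Delta s_i^j|\le2\tau c\,x_i^{j-1}$. By (3.2), every $i\in T$ therefore satisfies

$$x_i^j\le(1+2\tau c)x_i^{j-1}+|(\Delta s^j_{X_j})_i|. \tag{3.13}$$

For each $i\in S_{k+p}$, Lemma A.1 supplies an index $j\in\{k+1,\dots,k+p\}$ with $x_i^j\le|(\Delta s^j_{X_j})_i|$. Applying (3.13) from that index onward, we get

$$x_i^{k+p}\le C\sum_{j=k+1}^{k+p}|(\Delta s^j_{X_j})_i|.$$

Together with (3.12), this proves (3.10).

*The case $\sigma=0$.* Here $p=1$. For $i\in T$, let $\kappa_i$ be the kink of $\varphi_i$, and put $h=(GU_T(0)-b)_T-\kappa$. Let $(z,y)$ be either of the pairs

$$(\bar s_T-\kappa,\ \bar y_T),\qquad(s_T^{k+1}-\kappa,\ y_T^{k+1}).$$

Every linearization of $\varphi_i$ vanishes at $\kappa_i$. Thus $y_i=d_iz_i$ with $d_i\in[0,c]$, and $\|y\|_m\le C\rho$ by (3.7). Proposition 2.2 with $\bar\eta=0$, together with (3.9), gives for all $B\subset T$

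$$c^{-1}\|y_B\|_m^2\le\langle y_B,z_B\rangle_m\le\langle y_B,h_B\rangle_m+\varepsilon\|y_B\|_m,\qquad\|(z-h)_B\|_m\le\tau\|y_B\|_m+\varepsilon. \tag{3.14}$$

Take $B=\{i\in T\mid z_ih_i\le0\}$. Then $\langle y_B,h_B\rangle_m\le0$, so $\|y_B\|_m\le c\varepsilon$ and

$$\|h_B\|_m\le\|(z-h)_B\|_m\le C\varepsilon.$$

For $i\in S_{k+1}$ we have $(\bar s_i-\kappa_i)(s_i^{k+1}-\kappa_i)\le0$. Hence $i$ belongs to this set $B$ for at least one of the two pairs. It follows that $\|h_{S_{k+1}}\|_m\le C\varepsilon$. Now (3.14) with $B=S_{k+1}$ gives $\|z_{S_{k+1}}\|_m\le C\varepsilon$ for both pairs. Therefore

$$\|x^{k+1}\|_m\le\|\Delta s^{k+1}_{S_{k+1}}\|_m\le C\varepsilon,$$

which proves (3.10) in this case too.

Finally, $e_{k+p}^{3/2}\le C\rho^{3/2}$, so the bound (3.10) also holds for $\rho_{k+p}$. If $\rho\ge1/m$, then $\rho^{2/3}\le\theta\le C\rho^{2/3}$. If $\rho<1/m$, then $1/m\le\theta\le Cm^{-2/3}$. This gives the first two cases of (3.6). ■

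We can now state the main convergence result.

**Theorem 3.1** *Assume* (A1)–(A3). *There exist $\delta,\gamma,C>0$, depending only on $\mu,L,\alpha,p,c,\beta,K,\sigma$, such that the following holds with probability at least $1-C/m$.*

*Let $u^0$ be any point with $\|u^0-\bar u\|\le\delta$. Let $\{u^k\}$ be generated by Algorithm 3.1 or, if all $\varphi_i$ satisfy* (1.5), *by the basic method with any choice of slopes in* (1.4). *Then*

$$\|u^k-\bar u\|\le C\,\|u^0-\bar u\|^{\gamma(4/3)^{k/p}}\qquad\forall\,k\ge0. \tag{3.15}$$

*Moreover, for all*

$$k\ge p\log_{4/3}\ln m+C, \tag{3.16}$$

*each $\ell_i^k$ agrees with $\varphi_i$ near $\bar s_i$, and*

$$\|u^{k+1}-\bar u\|\le\frac L{2\mu}\|u^k-\bar u\|^2.$$

*In particular, $u^{k+1}=\bar u$ for these $k$ if $\Phi_0$ is affine.*

**Proof.** For small $\delta<1$ we have $\rho_0\le Ce_0\le e_0^{1/2}\le\delta_1$. Put $\lambda_j=\ln(1/\rho_{jp})$, allowing the value $+\infty$. By (3.6), this sequence is nondecreasing when $\delta$ is small. The middle case of (3.6) occurs for at most nine indices $j$. For every other index with $\lambda_j<\infty$,

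$$\lambda_{j+1}\ge\frac43\lambda_j-\ln(C\lambda_j)\ge\frac43\lambda_j(1-\lambda_j^{-1/2})\ge\frac54\lambda_j.$$

The sum of $\lambda_j^{-1/2}$ over these indices is thus at most $C\lambda_0^{-1/2}\le1/2$. The product of the corresponding factors $1-\lambda_j^{-1/2}$ is at least $1/2$. Consequently,

$$\lambda_j\ge\tfrac12\lambda_0(4/3)^{j-9}\qquad\forall\,j.$$

Together with (3.5) and $e_k\le\rho_k^{2/3}$, this proves (3.15).

It also shows that $\rho_{jp}<m^{-3}$ for some $j\le\log_{4/3}\ln m+C$. By Proposition 3.1, $x^k=0$ for all $k\ge jp$. The remaining assertions follow from (3.4). ■

**Remark 3.1** On a fixed instance, convergence is eventually quadratic or finite. The content of (3.15) is that it also covers the preceding iterations, in which many terms may be linearized on wrong pieces, and that its constants do not depend on $m$, $n$ or $N$. No semismoothness or polyhedrality of $N$ is assumed.

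**Remark 3.2** Suppose also that $\Phi_0$ is Lipschitz-continuous with constant $L_0$. Under (2.2), $\Phi$ has Lipschitz constant $\Lambda=L_0+c\Gamma^2$. The forward–backward iteration with stepsize $\mu/\Lambda^2$ contracts by the factor $(1-\mu^2/\Lambda^2)^{1/2}$. From any bounded initial distance, it reaches the ball of Theorem 3.1 in a number of steps independent of $m$ and $n$. The point reached depends on the data, which the theorem permits.

## 4 Semismooth SQP

For problem (1.2), iteration (1.3), (1.4) minimizes a quadratic model of the objective over $Q$. When $Q$ is given by linear constraints, this is the primal iteration of the semismooth SQP method in [9, Section 4]. Theorem 3.1 immediately gives the following.

**Theorem 4.1** *Let $Q$ be a nonempty closed convex set. Let $f$ be strongly convex with modulus $\mu$ and have a Hessian that is Lipschitz-continuous with constant $L$. Suppose that $f$ and $Q$ are deterministic, that $n\le\alpha m$, and that* (A2), (A3) *hold with $\varphi_i=F_i'$.*

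*Then the conclusions of Theorem 3.1 hold for* (1.2), *with constants independent of $Q$. In particular, they hold for the basic method with $p=1$ when $r=0$ and $F_i(s)=(c/2)\max\{0,s\}^2$.*

The constraints defining $Q$ need not satisfy a constraint qualification or strict complementarity.

We next show that the secant condition and the exponent $4/3$ are both exact. Unconstrained problems suffice for this purpose. Throughout, $A$ is the $m\times n$ matrix with rows $a_i^{\mathrm T}$.

**Theorem 4.2** *Let $\varphi$ be a continuous nondecreasing piecewise affine function, with finitely many kinks, that violates* (1.5). *There exist an integer $\alpha$, numbers $\mu,C>0$ and a bounded interval with the following property.*

*Let $n=\alpha m$, $Q=\mathbb R^n$, $f(u)=\mu\|u\|^2/2$, $\varphi_i=\varphi$ and $\sigma=1$. Let the $a_i$ be standard Gaussian and the $b_i$ uniform on that interval, all independent. Then, with probability tending to one as $m\to\infty$, there is a point $u^0$ with*

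$$\|u^0-\bar u\|\le Cm^{-1/2}$$

*from which no sequence of the basic method converges.*

**Proof.** Let (1.5) fail at $s'<s''$, and let $\ell'$ and $\ell''$ be the tangent lines at these points. The failure means that $\ell'(s'')<\ell''(s')$. Hence there are $\lambda>0$ and $h_0$ such that

$$s''+\lambda\ell'(s'')=s'+\lambda\ell''(s')=h_0. \tag{4.1}$$

Choose $\varepsilon>0$ so that distinct kinks are more than $2\varepsilon$ apart, and the closed intervals of radius $2\varepsilon$ around $s'$ and $s''$ contain no kinks. These intervals are disjoint, since $s'$ and $s''$ lie in different pieces.

Let $-b_i$ be uniform on $[h_0-\varepsilon/2,h_0+\varepsilon/2]$, and put $\mu=\alpha/\lambda$. We shall take $\alpha$ large. The constants in this proof do not depend on $\alpha$ or $m$.

By Lemma A.2(b), with probability tending to one,

$$AA^{\mathrm T}/n=I+E,\qquad\|E\|\le8\alpha^{-1/2}.$$

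By independence of $r$ and $A$, we may also assume that $\|Gr\|_m\le2\|r\|\le4\sqrt\alpha$. The equation $\mu\bar u+G^*\bar y=r$ gives

$$\bar h:=\bar s+\lambda\bar y=-b+Gr/\mu-\lambda E\bar y.$$

Since $\bar y_i$ is a fixed Lipschitz-continuous function of $\bar h_i$, we obtain $\|\bar h+b\|_m\le C\alpha^{-1/2}(1+\|\bar h\|_m)$. For large $\alpha$ this implies $\|\bar h+b\|_m\le\varepsilon/2$. After relabeling, we thus have $|\bar h_1-h_0|\le\varepsilon$. In particular, $|\bar s_1|\le C$.

Put $R=\{2,\dots,m\}$. Choose $u^0$ nearest to $\bar u$ with $s_1^0=s'$ and $s_R^0=\bar s_R$. The bound on $E$ gives $\|u^0-\bar u\|\le Cm^{-1/2}$. In the notation of Section 3, the iterates satisfy

$$\Delta s^{k+1}+\lambda\Delta y^{k+1}=\xi^{k+1}:=-\lambda E\Delta y^{k+1}. \tag{4.2}$$

Let $D_k=\operatorname{diag}(d_i^k)$. By (3.1) and (4.2), $(I+\lambda D_k+\lambda D_kE)\Delta y^{k+1}=w^k$. For large $\alpha$, therefore,

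$$\|\xi^{k+1}\|\le2\lambda\|E\|\,\|w^k\|\le C\alpha^{-1/2}\|\Delta s^k\|. \tag{4.3}$$

The norms here are not normalized.

Set $\zeta=\varepsilon/(1+\lambda c)$, where $c$ bounds the slopes of $\varphi$. We prove by induction that

$$\|\Delta s_R^k\|\le\varepsilon,\qquad\|w_R^k\|\le c\zeta, \tag{4.4}$$

and that $s_1^k$ lies within $2\varepsilon$ of $s'$ for even $k$, and within $2\varepsilon$ of $s''$ for odd $k$. This is true for $k=0$.

If it is true for $k$, then $\|\Delta s^k\|\le C$. For large $\alpha$, (4.3) gives $\|\xi^{k+1}\|\le\zeta$. Hence $s_1^{k+1}+\lambda\ell_1^k(s_1^{k+1})$ is within $2\varepsilon$ of $h_0$, and (4.1) gives the assertion about $s_1^{k+1}$. Furthermore,

$$(1+\lambda d_i^k)\Delta s_i^{k+1}=\xi_i^{k+1}-\lambda w_i^k,$$

so $\|\Delta s_R^{k+1}\|\le\zeta+\lambda c\zeta=\varepsilon$.

It remains to bound $w_R^{k+1}$. If $i\in R$ and $w_i^{k+1}\ne0$, then there is a kink $\kappa$ in the closed segment joining $\bar s_i$ and $s_i^{k+1}$. It is the only kink within $\varepsilon$ of $\bar s_i$. Thus both $\ell_i^k$ and $\ell_i^{k+1}$ pass through $(\kappa,\varphi(\kappa))$, and $\bar y_i=\varphi(\kappa)+\bar d(\bar s_i-\kappa)$ for some $\bar d\in[0,c]$. Equation (4.2) becomes

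$$(1+\lambda d_i^k)(s_i^{k+1}-\kappa)+(1+\lambda\bar d)(\kappa-\bar s_i)=\xi_i^{k+1}.$$

The two terms on the left have the same sign. Therefore $|w_i^{k+1}|\le c|\bar s_i-\kappa|\le c|\xi_i^{k+1}|$, which completes the induction.

The sequence $\{s_1^k\}$ alternates between two disjoint closed intervals, so $\{u^k\}$ does not converge. ■

The instances in Theorem 4.2 satisfy (A1)–(A3) with fixed parameters. Hence, for a given $\varphi$, the basic method has a dimension-free radius throughout our class if and only if (1.5) holds.

The last result matches (3.16) for $p=1$.

**Theorem 4.3** *Let $n=m$, $Q=\mathbb R^n$, $f(u)=\|u\|^2/2$, $r=0$ and $\varphi_i(s)=\max\{0,s\}$. Let the $a_i$ be standard Gaussian and the $b_i$ uniform on $[0,1]$, all independent.*

*For every $\gamma\in(0,1)$, with probability tending to one as $m\to\infty$, there is a point $u^0$ with $\|u^0-\bar u\|\le1/\ln m$ such that the basic method gives*

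$$u^k\ne\bar u\qquad\text{for all }k\le(1-\gamma)\log_{4/3}\ln m.$$

**Proof.** Here $\bar u=0$. If the positive coordinates of $s^k$ form the set $S$ and all the others are negative, the next iterate is

$$u(S)=\frac1mA_S^{\mathrm T}z,\qquad z=(I+H_S)^{-1}b_S,\qquad H_S=\frac1mA_SA_S^{\mathrm T}.$$

We have $\|u(S)\|^2\le\|b_S\|^2/(4m)$, and almost surely $u(S)\ne0$ for all nonempty $S$. By the Sherman–Morrison formula,

$$\operatorname{sign}\big(\langle a_i,u(S)\rangle-b_i\big)=\operatorname{sign}\big(\langle a_i,u(S\setminus\{i\})\rangle-b_i\big). \tag{4.5}$$

Choose $\nu\in(4/3,3/2)$ with $\ln(4/3)/\ln\nu>1-\gamma$, and put

$$\varepsilon_0=\exp(-(\ln\ln m)^2),\qquad\varepsilon_{k+1}=\varepsilon_k^\nu.$$

Let $\bar k$ be the last index with $\varepsilon_{\bar k}\ge m^{-1/2}$. Then $\bar k=(1+o(1))\log_\nu\ln m$. For $k\le\bar k$, define

$$T_k=\{i\mid\varepsilon_k\le b_i<2\varepsilon_k\},\qquad Z_k=\{i\mid b_i<2\varepsilon_k\}.$$

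For large $m$, $T_k$ and $Z_{k+1}$ are disjoint subsets of $Z_k$. Binomial tail bounds show that, with probability tending to one,

$$\varepsilon_km/2\le|T_k|\le2\varepsilon_km,\qquad|Z_k|\le3\varepsilon_km\qquad(k\le\bar k).$$

Condition on such a vector $b$. Each probabilistic estimate below fails with probability $O(m^{-3})$, so all of them hold simultaneously with probability tending to one. Lemma A.2(b) and the bound on $u(S)$ give

$$\|H_{Z_k}-I\|\le C\sqrt{\varepsilon_k},\qquad\|u(S)\|\le2\varepsilon_k^{3/2}\quad(S\subset T_k). \tag{4.6}$$

We construct sets $P_k\subset T_k$ backward, starting from $P_{\bar k}=T_{\bar k}$. Given $P_{k+1}$, take the least-norm vector whose inner product with $a_i$ is $1$ for $i\in P_{k+1}$ and $-1$ for $i\in Z_{k+1}\setminus P_{k+1}$. Normalize it to a unit vector $v_k$. By (4.6),

$$\langle a_i,v_k\rangle=\pm\omega_k\quad(i\in Z_{k+1}),\qquad\omega_k\ge(6\varepsilon_{k+1})^{-1/2}, \tag{4.7}$$

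with the positive sign exactly on $P_{k+1}$. Define

$$P_k=\{j\in T_k\mid\xi_j>0\},\qquad\xi_j=\langle a_j,v_k\rangle.$$

By induction, $v_k$ depends only on the rows in $Z_{k+1}$. The numbers $\xi_j$, $j\in T_k$, are therefore independent standard Gaussians. In particular,

$$\sum_{j\in P_k}\xi_j\ge|T_k|/4,\qquad\sum_{j\in T_k}\xi_j^2\le4|T_k|.$$

For $S=P_k$, (4.6) gives $\|z-b_S/2\|\le C\sqrt{\varepsilon_k}\,\|b_S\|$. Thus, for large $m$,

$$\langle u(P_k),v_k\rangle=\frac1m\sum_{j\in P_k}\xi_jz_j\ge\frac{\varepsilon_k|T_k|}m\Big(\frac18-C\sqrt{\varepsilon_k}\Big)\ge\frac{\varepsilon_k^2}{20}. \tag{4.8}$$

We show that the iterate following $u(P_k)$ is $u(P_{k+1})$. The choice of $\varepsilon_0$ and $\nu$ ensures that, uniformly in $k<\bar k$,

$$\varepsilon_k^{3/2}\sqrt{\ln m}=o(\varepsilon_{k+1}),\qquad\varepsilon_{k+1}=o\big(\varepsilon_k^2\varepsilon_{k+1}^{-1/2}\big). \tag{4.9}$$

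First let $i\notin Z_{k+1}$. The vector $u(P_k\setminus\{i\})$ is independent of $a_i$. By (4.6) and (4.9),

$$|\langle a_i,u(P_k\setminus\{i\})\rangle|\le C\varepsilon_k^{3/2}\sqrt{\ln m}<2\varepsilon_{k+1}\le b_i.$$

Hence $\langle a_i,u(P_k)\rangle<b_i$ by (4.5).

Now let $i\in Z_{k+1}$, and let $u^\perp$ be the component of $u(P_k)$ orthogonal to $v_k$. Condition on the rows in $Z_{k+1}$ and on the numbers $\xi_j$. The distribution of $u^\perp$ is then invariant under orthogonal transformations fixing $v_k$. Since $\|a_i\|\le2\sqrt m$ by (4.6), concentration on the sphere gives

$$|\langle a_i,u^\perp\rangle|\le C\varepsilon_k^{3/2}\sqrt{\ln m}<\varepsilon_{k+1}.$$

By (4.7)–(4.9), the component along $v_k$ contributes more than $3\varepsilon_{k+1}$ in absolute value to $\langle a_i,u(P_k)\rangle$, with the sign in (4.7). As $0<b_i<2\varepsilon_{k+1}$, the number $\langle a_i,u(P_k)\rangle-b_i$ is positive for $i\in P_{k+1}$ and negative otherwise.

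Starting from $u^0=u(P_0)$, the method therefore produces $u^k=u(P_k)\ne0$ for all $k\le\bar k$. Finally, $\|u^0\|\le2\varepsilon_0^{3/2}\le1/\ln m$ for large $m$. ■

## 5 Concluding Remarks

Under (A1)–(A3), the secant condition characterizes the nonlinearities for which the semismooth Josephy–Newton method has a dimension-free convergence radius throughout the class. Algorithm 3.1 has such a radius for all of them.

The results are local, and they use strong monotonicity and the scalar form of the nonsmooth terms. The independence assumption excludes augmented Lagrangian subproblems whose multiplier estimates were computed from the same sample. We have not shown that the Gaussian right-hand side is needed in the general case, or that the order $(4/3)^{1/p}$ is optimal for $p>1$.

## 6 Appendix

The first lemma uses the notation of Section 3. Its reduction of a cycle to two points is in the spirit of Coppel's theorem on scalar iterations [4].

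**Lemma A.1** *Suppose that $\bar s_i$ is not a kink. Let the iterates be generated by Algorithm 3.1, or by the basic method with $\varphi_i$ satisfying* (1.5). *If $i\in S_{k+p}$, then there exists $j\in\{k+1,\dots,k+p\}$ such that*

$$\Delta s_i^j\Delta y_i^j\ge0,\qquad x_i^j\le|\Delta s_i^j|. \tag{A.1}$$

**Proof.** We omit the subscript $i$. Write $\ell_I$ for the affine function that agrees with $\varphi$ on a piece $I$.

*Algorithm 3.1.* Number the pieces from left to right, and let $n_j$ be the absolute difference between the numbers of $I^j$ and $\bar I$. Since $n_k\le p$ and $n_{k+p}>0$, there is a step with $n_j\ge n_{j-1}$.

If $n_{j-1}=0$, then $x^{j-1}=w^{j-1}=0$, and (A.1) follows from (3.1) and (3.2). Otherwise suppose, by symmetry, that $I^{j-1}$ lies to the right of $\bar s$, and let $\kappa$ be its left endpoint. The piece did not move to the left, so $s^j\ge\kappa>\bar s$ and $y^j\ge\varphi(\kappa)\ge\bar y$. The left endpoint of $I^j$ lies in $[\kappa,s^j]$. This gives (A.1).

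*The basic method.* The second inequality in (A.1) holds by definition. Suppose that the first fails for all $j$. Write $s\to t$ if some piece $I$ containing $s$ satisfies

$$(t-\bar s)(\ell_I(t)-\bar y)<0.$$

The product $\Delta s^{j+1}\Delta y^{j+1}$ is affine in $d^j$, so it remains negative for one of the endpoints of $\partial\varphi(s^j)$. Thus $s^j\to s^{j+1}$ for $k\le j<k+p$, by means of some piece $J_j\ni s^j$. Necessarily $J_j\ne\bar I$. Since $x^{k+p}>0$, there is also a piece $J_{k+p}\ne\bar I$ containing $s^{k+p}$.

There are at most $p$ pieces other than $\bar I$. Hence $J_j=J_l$ for some $j<l$, and then $s^l\to s^{j+1}$. The set $Z=\{s^{j+1},\dots,s^l\}$ does not contain $\bar s$, and each of its points has a predecessor in $Z$.

If $s\to t$ and both points lie on the same side of $\bar s$, then $t$ is strictly closer to $\bar s$. For example, $t\ge s>\bar s$ would give $\ell_I(t)\ge\varphi(s)\ge\bar y$. It follows that $Z$ has points on both sides of $\bar s$. Moreover, its largest point $z^+$ has a predecessor $s'<\bar s$, and its smallest point $z^-$ has a predecessor $s''>\bar s$. Let $\ell'$ and $\ell''$ be the corresponding affine functions, with slopes $d'$ and $d''$. Then

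$$\ell'(s'')\le\ell'(z^+)<\bar y<\ell''(z^-)\le\ell''(s').$$

Thus $\varphi(s'')-\varphi(s')>(d'+d'')(s''-s')$. This strict inequality persists when $s'$ and $s''$ are moved slightly into the interiors of their pieces, which contradicts (1.5). ■

**Lemma A.2** (a) *If $r$ is Gaussian with mean zero and covariance $\lambda^2I$, $\lambda>0$, then for every vector $g$ and every measurable set $\mathcal A$,*

$$\mathbb P(r-g\in\mathcal A)\le\exp\big(\|g\|^2/(2\lambda^2)\big)\,\mathbb P(r\in\mathcal A)^{1/2}.$$

(b) *Let $j\le n$. With probability at least $1-2e^{-j/2}$, all singular values of a $j\times n$ matrix with independent standard Gaussian entries lie in $[\sqrt n-2\sqrt j,\ \sqrt n+2\sqrt j]$.*

**Proof.** The density of the law of $r-g$ with respect to that of $r$ has second moment $\exp(\|g\|^2/\lambda^2)$. Assertion (a) follows by the Cauchy–Schwarz inequality. Assertion (b) is a special case of [5, Theorem II.13]. ■

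## References

[1] I. Ben Gharbia and J.Ch. Gilbert. Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. Math. Program. 134 (2012), 349–364.

[2] K.A. Chandrasekher, A. Pananjady, and C. Thrampoulidis. Sharp global convergence guarantees for iterative nonconvex optimization: a Gaussian process perspective. arXiv:2109.09859, 2021.

[3] K. Chaudhuri, C. Monteleoni, and A.D. Sarwate. Differentially private empirical risk minimization. J. Mach. Learn. Res. 12 (2011), 1069–1109.

[4] W.A. Coppel. The solution of equations by iteration. Proc. Cambridge Philos. Soc. 51 (1955), 41–43.

[5] K.R. Davidson and S.J. Szarek. Local operator theory, random matrices and Banach spaces. In Handbook of the Geometry of Banach Spaces, V. I, pp. 317–366. North-Holland, Amsterdam, 2001.

[6] N. El Karoui, D. Bean, P.J. Bickel, C. Lim, and B. Yu. On robust regression with high-dimensional predictors. Proc. Natl. Acad. Sci. USA 110 (2013), 14557–14562.

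[7] A. Ghosh and K. Ramchandran. Alternating minimization converges super-linearly for mixed linear regression. Proceedings of AISTATS, 2020. arXiv:2004.10914.

[8] M. Hintermüller and M. Ulbrich. A mesh-independence result for semismooth Newton methods. Math. Program. 101 (2004), 151–184.

[9] A.F. Izmailov, A.S. Kurennoy, and M.V. Solodov. The Josephy–Newton method for semismooth generalized equations and semismooth SQP for optimization. Set-Valued Var. Anal. 21 (2013), 17–45.

[10] N.H. Josephy. Newton's method for generalized equations. Technical Summary Report 1965, Mathematics Research Center, University of Wisconsin, Madison, 1979.

[11] J. Katzenelson. An algorithm for solving nonlinear resistor networks. Bell System Tech. J. 44 (1965), 1605–1620.

[12] B. Kummer. Newton's method for nondifferentiable functions. In Advances in Mathematical Optimization, pp. 114–125. Akademie-Verlag, Berlin, 1988.

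[13] L. Qi and J. Sun. A nonsmooth version of Newton's method. Math. Program. 58 (1993), 353–367.

[14] R.T. Rockafellar. Computational schemes for large-scale problems in extended linear-quadratic programming. Math. Program. 48 (1990), 447–474.

[15] R.T. Rockafellar and R.J.-B. Wets. Variational Analysis. Springer, Berlin, 1998.

[16] T. Schmelzer and M. Stoll. Goldfarb–Idnani revisited: invariants, certificates, and the limits of guessing. arXiv:2608.30933, 2026.
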